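# Sharp limits on the efficient discovery of planted complementary alterations, under planted clique conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarto Basso, Hochbaum and Vandin studied the discovery of $k$ mutually exclusive alterations associated with a quantitative target. In a generative model with $n$ genes, their greedy algorithm succeeds with order $k^2\ln n$ samples. We ask how many samples any efficient algorithm needs, and which genes it can find with fewer.

We consider $k=n^{o(1)}$ exactly exclusive drivers, independent passengers and a discretized target. Subject to two boundedness conditions, every driver may have its own frequency and its own association with the target. We define explicit subsets $C_1\subseteq C_2\subseteq\cdots\subseteq C_k$ of the drivers. For fixed $t$, a greedy algorithm that adds up to $t$ genes per step finds $C_t$ with no false positives, without knowing the model parameters.

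For the converse, suppose that passenger frequencies match driver frequencies and that the sample size is $n^{\Theta(1)}$. Under a sparse form of the partite planted clique conjecture, no polynomial-time algorithm finds even one driver outside $C_t$, however slowly $t\to\infty$. Both statements allow a factor $1\pm\varepsilon$ in the sample size. When the drivers are too rare to co-occur often by chance, the partite conjecture at density $1/2$ suffices, and the one-gene greedy algorithm is optimal including the leading constant. We also determine the information-theoretic threshold for exact recovery, which can be smaller by a factor of almost $k$.

## Introduction

Alterations that disrupt the same cancer pathway tend to occur in different patients. They also tend to have similar effects on measurable phenotypes, such as drug response. UNCOVER [1] uses both signals: given an alteration matrix and a target profile, it searches for $k$ genes with few overlaps whose union is associated with the target.

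The optimization problem behind UNCOVER is NP-hard, yet its greedy algorithm works well in experiments. To explain this, the authors of [1] introduced a generative model with a planted exclusive set and showed that order $k^2\ln n$ samples suffice. Their simulations also show sample sizes at which an exact integer program recovers more of the planted set than the greedy algorithm does.

That difference could be a weakness of one heuristic, or it could be unavoidable for every efficient method. The answer determines whether a study needs a better algorithm or more patients. We answer the question in a generative model, under planted clique assumptions.

### Related work

Dendrix [2] introduced a widely used combinatorial score for exclusivity. Vandin, Raphael and Upfal [3] bounded the sample complexity of finding exclusive sets without a target. Likelihood-ratio tests for exclusivity appear in [4,5], and REVEALER [6] selects genes greedily by conditional mutual information with a target. Our score combines these two ideas. The best previous guarantee we know for efficient recovery of an exclusive set with a target is that of [1].

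Conditional informations are known to govern information-theoretic thresholds for support recovery [7]. Lee, Pernice, Rajaraman and Zadik [8] describe the statistically recoverable part of a planted subgraph through a min–max formula and a peeling process. Our sets $C_t$ are similar, but limit the size of each step, as in the leap complexity of [9].

Sharp detection thresholds for low-degree polynomials are known in group testing [10]. For sparse Gaussian mixtures, Azar and Nadler [11] show that labels can help computationally and give low-degree lower bounds. Such bounds concern a restricted class of algorithms. Reductions from planted clique [12,13] concern all efficient algorithms, but usually lose logarithmic factors or more. Our reduction preserves the leading constant. Its first step uses the observation, familiar from [14], that a random intersection graph resembles an Erdős–Rényi graph when no three sets meet.

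### Our contribution

All results are for the model in Materials and methods. We define explicit sample sizes $m_1\ge m_2\ge\dots\ge m_k$ and corresponding sets of drivers $C_t$, which we call cores.

First, for fixed $t$ a greedy algorithm finds the core $C_t$, and it finds all drivers above $m_t$ samples (Theorem 1). Under the signal assumption of [1], $m_1=O(k\ln n)$. This is optimal and improves the bound of [1] by a factor $k$.

Second, our main result is a converse for all polynomial-time algorithms (Theorem 2). It holds for frequency-matched passengers and $n^{\Theta(1)}$ samples. Under the sparse partite planted clique conjecture, no driver outside $C_t$ can be found if $t\to\infty$. Under the density-$1/2$ conjecture this holds for some $t=O(\ln n)$, and for $t=1$ when the remaining drivers are rare.

Third, with no hardness assumption, $m_k$ is the information-theoretic threshold for exact recovery, and statistics of degree $t$ cannot detect drivers outside $C_t$ among matched passengers (Theorem 3).

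## Materials and methods

### Generative model

There are $n$ genes and $m$ independent samples. Sample $j$ has a known target level $y_j\in\{1,\dots,L\}$, for example a quantile of a real-valued target. Level $\ell$ contains a fraction $\mu_\ell>0$ of the samples.

An unknown set $H$ of $k$ genes are the *drivers*. In a sample of level $\ell$ at most one driver is altered, and it is $g$ with probability $q_{g\ell}$. The frequency of driver $g$ is $p_g=\sum_\ell\mu_\ell q_{g\ell}>0$. Every other gene $g$ is a *passenger*, altered with probability $p_g\in(0,1)$ independently of everything else.

We write $x_S$ for the columns of a gene set $S$ in the alteration matrix, $q_{S\ell}=\sum_{g\in S}q_{g\ell}$ and $p_S=\sum_{g\in S}p_g$. A sample is *covered* by $S$ if some gene of $S$ is altered in it.

All parameters may vary as $n\to\infty$. Throughout, we assume $k=n^{o(1)}$, $L\le\sqrt{\ln n}$, and
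$$q_{H\ell}\le 1-\eta,\qquad q_{g\ell}\le p_g/\eta\qquad\text{for all }g\in H\text{ and all }\ell,\tag{1}$$
for a constant $\eta\in(0,1/2]$. The second inequality is automatic if every $\mu_\ell\ge\eta$. We fix $\varepsilon\in(0,1)$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### Information and cores

Let $h$ be the binary entropy in nats and $\mathrm{kl}$ the divergence between two Bernoulli laws. For $S\subseteq H$, let $P_S$ be the law of $x_S$. Let $Q_S$ be the law it would have if these genes were passengers with the same frequencies. The *information* of $S$ is
$$I(S)=\mathrm{KL}(P_S\|Q_S)=m\sum_{g\in S}h(p_g)+m\sum_\ell\mu_\ell\Big[\sum_{g\in S}q_{g\ell}\ln q_{g\ell}+(1-q_{S\ell})\ln(1-q_{S\ell})\Big].\tag{2}$$
For disjoint sets put $I(U|S)=I(S\cup U)-I(S)$. A set $T\subseteq H$ is *$(t,c)$-closed* if
$$I(U|T)\le c\,|U|\ln n\qquad\text{for all }U\subseteq H\setminus T\text{ with }|U|\le t.$$

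**Proposition 1.**

1. If $S\subseteq S'$ and $U\subseteq H\setminus S'$, then $I(U|S)\le I(U|S')$.
2. If $g\in H\setminus S$, then $I(g|S)\ge m\,p_S\,p_g$.
3. The intersection of two $(t,c)$-closed sets is $(t,c)$-closed.

*Proof.* Eq (2) gives
$$I(g|S)=m\,h(p_g)-m\sum_\ell\mu_\ell(1-q_{S\ell})\,h\Big(\frac{q_{g\ell}}{1-q_{S\ell}}\Big).\tag{3}$$
The function $z\mapsto z\,h(q/z)$ is nondecreasing on $z\ge q$. This proves item 1 for one gene, and the general case follows by adding genes one at a time.

Given $x_S$, the entries of $x_g$ are independent Bernoulli variables with means
$$a^S_{gj}=\frac{q_{gy_j}}{1-q_{Sy_j}}\,\mathbf 1\{j\text{ is not covered by }S\}.\tag{4}$$
Hence $I(g|S)=\sum_j\mathbf E\,\mathrm{kl}(a^S_{gj}\|p_g)$. Each covered sample contributes $\mathrm{kl}(0\|p_g)\ge p_g$, which proves item 2.

For item 3, let $T,T'$ be closed and let $U$ be disjoint from $T\cap T'$. Add $U\cap T$ first and then $U\setminus T$. By item 1,
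$$I(U|T\cap T')\le I(U\cap T\,|\,T')+I(U\setminus T\,|\,T).$$
If $|U|\le t$, the right side is at most $c|U|\ln n$. ∎

Since $H$ is closed, there is a smallest $(t,c)$-closed set. We call it the *core* $C_t(c)$. We also define
$$m_t=\frac{m\ln n}{\displaystyle\min_{T\subsetneq H}\ \max_{U\subseteq H\setminus T,\ 1\le|U|\le t}I(U|T)/|U|},\tag{5}$$
with $m_t=\infty$ if the denominator vanishes. Because $I$ is proportional to $m$, this number depends only on $n$, $\mu$ and $q$. By definition, $C_t(c)=H$ if and only if $m>c\,m_t$.

### Greedy algorithm

Call a gene set *exclusive* if no observed sample has two of its genes altered. For an exclusive set $S$, the *score* $\hat I(S)$ is Eq (2) with $q_{g\ell}$ and $p_g$ replaced by the observed frequencies $\hat q_{g\ell}$ and $\hat p_g$. It is the logarithm of the ratio of the maximized likelihoods of the driver and passenger models. Eq (3) and item 1 of Proposition 1 hold for $\hat I$ on the subsets of any exclusive set. Put $\tau=(1+\varepsilon/2)\ln n$.

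**Algorithm 1 (step size $t$).**

1. Set $S=\emptyset$.
2. Among the nonempty sets $U$ disjoint from $S$, with $|U|\le t$ and $S\cup U$ exclusive, maximize the *gain* $\hat I(U|S)-\tau|U|$. Break ties in a fixed order.
3. If the best gain is positive, add $U$ to $S$ and return to step 2. Otherwise, or if there is no such $U$, output $\hat S=S$.

The algorithm is not given $k$ or any of the probabilities.

**Theorem 1.** The following hold for arbitrary passenger frequencies.

(a) For fixed $t$, w.h.p. Algorithm 1 stops after $O(kmn^t)$ operations and
$$C_t(1+\varepsilon)\subseteq\hat S\subseteq H.$$
In particular, it recovers $H$ if $m>(1+\varepsilon)m_t$.

(b) If $m>(1+\varepsilon)m_k$, then w.h.p. $H$ is the unique exclusive set maximizing $\hat I(S)-\tau|S|$.

All three theorems are proved in the Supplementary Material.

### Statistical significance

The threshold $\tau$ comes from a tail bound that does not depend on the passenger frequencies.

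**Proposition 2.** Let $\theta=1-1/\ln n$, let $T\subseteq H$, and let $F$ be a nonempty set of passengers. For every $a$,
$$\Pr\big[T\cup F\text{ is exclusive and }\hat I(F|T)\ge a\ \big|\ x_H\big]\le(2\ln n)^{(L+1)|F|}e^{-\theta a}.$$

*Proof.* Fix the columns of an exclusive set $S$, and let $g\notin S$ be a passenger. Divide the samples into $L+1$ cells: those covered by $S$, and the uncovered samples of each level. Let cell $c$ have $s_c$ samples, of which $X_c$ have $g$ altered. Put $Y_c=s_c\,\mathrm{kl}(X_c/s_c\|p_g)$, with $Y_c=0$ for an empty cell. If $S\cup\{g\}$ is exclusive, Eq (3) gives
$$\hat I(g|S)=m\,h(\hat p_g)-\sum_c s_c\,h(X_c/s_c)=\sum_cY_c-m\,\mathrm{kl}(\hat p_g\|p_g)\le\sum_cY_c.$$
The $Y_c$ are independent, and $\Pr[Y_c\ge u]\le2e^{-u}$ by the Chernoff bound. Thus $\mathbf E e^{\theta Y_c}\le2/(1-\theta)=2\ln n$. Revealing the columns of $F$ one at a time gives
$$\mathbf E\big[e^{\theta\hat I(F|T)}\mathbf 1\{T\cup F\text{ exclusive}\}\,\big|\,x_H\big]\le(2\ln n)^{(L+1)|F|}.$$
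Markov's inequality completes the proof. ∎

### Hard instances and hardness assumptions

For the lower bounds we choose passengers whose frequencies do not give the drivers away.

Given the driver parameters, let $\mathcal D_N$ be the following law. The matrix has one block of $N$ columns for each driver $g$. The block contains $g$ at a uniformly random position and $N-1$ passengers of frequency $p_g$. For $T\subseteq H$, let $\mathcal D_N^T$ be the same law with each driver outside $T$ replaced by a passenger of the same frequency.

The *matched instance* is $\mathcal D_{\lfloor n/k\rfloor}$, completed to $n$ genes with passengers of frequency $1/2$. An algorithm may know all model parameters and may output a list of $n^{o(1)}$ genes. It *misses* a set of drivers if w.h.p. its list contains none of them.

Let $\mathcal G_0(r,M,\rho)$ be the Erdős–Rényi graph with edge probability $\rho$ on $rM$ vertices, which are divided into $r$ known parts of size $M$. To obtain $\mathcal G_1(r,M,\rho)$, choose a uniformly random vertex in each part and join the chosen vertices into a clique.

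**Conjecture 1 (partite planted clique).** If $r=M^{o(1)}$, every polynomial-time test has advantage $o(1)$ in distinguishing $\mathcal G_1(r,M,1/2)$ from $\mathcal G_0(r,M,1/2)$.

**Conjecture 2 (sparse version).** The same holds at every density $\rho\le1/2$ with $\rho=M^{-o(1)}$.

Here polynomial time includes randomized circuits of polynomial size, so that model parameters can be built into a reduction. Conjecture 1 is the small-clique case of the partite conjecture of Brennan and Bresler [13], read in this sense. Conjecture 2 is a stronger assumption. The natural attack, searching for an unusually large clique, takes time $M^{\Theta(\ln M/\ln(1/\rho))}$, which is superpolynomial in both cases.

## Results and discussion

### Limits of polynomial-time algorithms

**Theorem 2.** Suppose $n^\beta\le m\le n^{1/\beta}$ for a constant $\beta>0$. Let $t=t(n)$ and $A=20/(\varepsilon\eta^4)$. On the matched instance, every polynomial-time algorithm misses $H\setminus C_t(1-\varepsilon)$ in each of the following cases.

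(a) Conjecture 1 holds, $t=1$, and $mp_g^2\le\eta^4/3$ for every driver outside $C_1(1-\varepsilon)$.

(b) Conjecture 1 holds and $t\ge A\log_2n$.

(c) Conjecture 2 holds and $t\to\infty$, however slowly.

**Corollary 1.** Consider exact recovery of $H$ on the matched instance with $m=n^{\Theta(1)}$.

- It is possible in polynomial time if $m>(1+\varepsilon)m_t$ for some fixed $t$.
- Under Conjecture 2, it is impossible in polynomial time if, for every fixed $t$, we have $m\le(1-\varepsilon)m_t$ for all large $n$.
- Under Conjecture 1, if all drivers have $mp_g^2\le\eta^4/3$, it is impossible in polynomial time when $m\le(1-\varepsilon)m_1$.

*Proof.* The first item is Theorem 1(a), and the third follows from Theorem 2(a). In the second, a diagonal argument gives $t(n)\to\infty$ with $m\le(1-\varepsilon)m_{t(n)}$. Then $C_{t(n)}(1-\varepsilon)\ne H$, and Theorem 2(c) applies. ∎

The reduction shows where the exact constant comes from. It turns each vertex of a small graph into a gene, and each edge into a guarantee that two genes never co-occur. All these genes are made to look like drivers in their relation to the target and to the core. Those outside the clique therefore have the wrong distribution for passengers. However, a few columns carrying less than $(1-\varepsilon)\ln n$ nats each are statistically invisible among $n^{1-o(1)}$ passengers. The same level, $\ln n$, is the one above which Algorithm 1 accepts a gene.

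### Unconditional limits

Given $T\subseteq H$, let $Z$ consist of the blocks of $T$ and the positions of their drivers. A statistic has *degree $t$* if it is a sum of terms, each an arbitrary function of $Z$ and of at most $t$ other columns. This is the coordinate degree of [15], and it includes every polynomial of degree $t$ in the matrix entries.

**Theorem 3.** Let $m$ and $t$ be arbitrary, $T=C_t(1-\varepsilon)$ and $N=\lfloor n/k\rfloor$.

(a) Every statistic $f$ of degree $t$ satisfies
$$\big|\mathbf E_{\mathcal D_N}f-\mathbf E_{\mathcal D_N^T}f\big|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathcal D_N}f}+\sqrt{\mathrm{Var}_{\mathcal D_N^T}f}\Big).\tag{6}$$

(b) On the matched instance, every algorithm misses $H\setminus C_k(1-\varepsilon)$, whatever its running time.

Together with Theorem 1(b), this shows that $m_k$ is the information-theoretic threshold for exact recovery.

### Comparison with UNCOVER

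In [1], the samples have weights $w_j\in[-1,1]$ with $\sum_jw_j=0$. The assumptions made there give each driver an expected weight of at least $m/(ck)$, for a constant $c$.

**Proposition 3.** In our model, if $\sum_jw_jq_{gy_j}\ge m/(ck)$ for every driver, then $m_1\le4c^2k\ln n/\eta$.

*Proof.* Every driver has $p_g\ge1/(ck)$. Call a driver light if $p_g\le2/k$. At least half of the drivers are light. Use $\mathrm{kl}(q\|p)\ge(q-p)^2/(2\max\{p,q\})$, Eq (1) and the Cauchy–Schwarz inequality. For a light driver they give
$$I(g)\ge\frac{\eta}{2p_g}\sum_j(q_{gy_j}-p_g)^2\ge\frac{\eta}{2p_gm}\Big(\sum_jw_jq_{gy_j}\Big)^2\ge\frac{\eta m}{4c^2k}.$$
If $T\subsetneq H$ omits a light driver $g$, the same bound holds for $I(g|T)$. Otherwise $p_T\ge1/(2c)$, and Proposition 1 gives $I(g|T)\ge m/(2c^2k)$ for every remaining driver. ∎

This order is optimal. Indeed $I(H)=O(m)$ by the proof of Lemma 1 below, whereas $m>m_k$ implies $I(H)>k\ln n$.

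The greedy algorithm of [1] does need the extra factor $k$. Give half of the samples weight $1$ and half weight $-1$. Let each driver occur only in positive samples, with probability $1/(2k)$, and let the passengers have frequency $1/2$. For $m\ge k\ln n$, w.h.p. every driver has weight $O(m/k)$ and some passenger has weight $\Omega(\sqrt{m\ln n})$. So its first choice is a passenger when $m=o(k^2\ln n)$.

### What a target is worth

Take two equally frequent levels and identical drivers with $q_{g\ell}=p(1\pm\gamma)$, where $0\le\gamma\le1$ and $kp\le1/4$. The increments of $I$ are nondecreasing, so the minimum in Eq (5) is attained at $T=\emptyset$. Put $\psi(x)=x+(1-x)\ln(1-x)$. For $1\le t\le k$, Eq (2) gives
$$\frac{\ln n}{m_t}=p\,\frac{\psi(\gamma)+\psi(-\gamma)}2+\frac{\psi(tp(1+\gamma))+\psi(tp(1-\gamma))}{2t}-\psi(p).$$
When $\gamma\to0$ and $kp\to0$, this becomes
$$m_t\sim\frac{2\ln n}{p\,\big(\gamma^2+(t-1)p\big)}.\tag{7}$$

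For example, let $p=n^{-1/4}$, $\gamma^2=p\ln^2n$ and $k/\ln^2n\to\infty$. Under Conjecture 1, Corollary 1 shows that the polynomial-time threshold is $m_1$. Exhaustive search needs fewer samples by the factor $m_1/m_k\sim k/\ln^2n$.

Eq (7) also shows that a target with $\gamma^2=o(kp)$ leaves $m_k$ asymptotically unchanged. Yet for $p=n^{-\Theta(1)}$ and $p\ln n\ll\gamma^2\ll kp$, the polynomial-time threshold under Conjecture 1 is inversely proportional to $\gamma^2$. In this range the benefit of the target is entirely computational.

When $p=\Theta(1/k)$, the drivers cover a constant fraction of the samples. Then $m_k=\Theta(k\ln n)$ for every $\gamma$, while $m_t=\Theta\big(k\ln n/(\gamma^2+t/k)\big)$ for $2\le t\le k$. These sample sizes are $n^{o(1)}$. Theorems 1 and 3 apply to them, but Theorem 2 does not.

## Conclusion

One set function describes what greedy search finds, what statistics of a given degree detect, and when exact recovery is possible at all. For matched passengers and polynomial sample sizes, it also describes the reach of all polynomial-time algorithms, under the stated conjectures. Scoring genes by information removes a factor $k$ from the guarantee of [1]. Under those assumptions, the gap that remains between greedy search with bounded steps and exhaustive search cannot be closed.

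The results are asymptotic, and we report no experiments. We have not treated approximate exclusivity or passenger rates that vary between patients. We also do not know a reduction from planted clique for $m=n^{o(1)}$.

## Supplementary Material

### Concentration of the information

For disjoint $T,U\subseteq H$, define
$$\Lambda(U|T)=\ln\frac{P_{T\cup U}(x_{T\cup U})}{P_T(x_T)\,Q_U(x_U)}.$$
Its mean under the model is $I(U|T)$.

**Lemma 1.** There is $c_0=c_0(\eta)\in(0,1/4]$ such that, for $0<\delta\le1$ and $B\ge I(U|T)$,
$$\Pr\big[\,|\Lambda(U|T)-I(U|T)|\ge\delta B\,\big]\le2e^{-c_0\delta^2B}.$$

*Proof.* Write $\Lambda=\sum_j\ln z_j$, where the $z_j$ are the independent likelihood ratios of the samples. Put $I_j=\mathbf E\ln z_j$. By Eq (1), $a^T_{gj}\le p_g/\eta^2$ and $\prod_{g\in U}(1-p_g)\ge1-p_H\ge\eta$. Hence $z_j\le\eta^{-3}$.

There is a constant $K\ge2$ such that
$$z(\ln z)^2\max\{z,1/z\}^{1/2}\le K(z\ln z-z+1)\qquad\text{for }0<z\le\eta^{-3}.$$
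Indeed, the ratio of the two sides extends continuously to $z=0$ and $z=1$. Under the reference law $P_T\otimes Q_U$, the mean of $z_j\ln z_j-z_j+1$ is $I_j$. Under the model we therefore have
$$\mathbf E\big[(\ln z_j)^2e^{|\ln z_j|/2}\big]\le KI_j.$$

Since $e^u\le1+u+u^2e^{|u|}/2$, it follows that $\mathbf Ez_j^s\le\exp(sI_j+Ks^2I_j/2)$ for $|s|\le1/2$. Thus $\mathbf Ee^{s(\Lambda-I(U|T))}\le e^{Ks^2B/2}$. Markov's inequality with $s=\pm\delta/K$ proves the lemma with $c_0=1/(2K)$. ∎

### Proof of Theorem 1

**Scores of drivers.** Given $x_T$, the uncovered samples of level $\ell$ follow a multinomial law on $U$ with parameters $q_{g\ell}/(1-q_{T\ell})$. The observed frequencies maximize this conditional likelihood. Replacing $p_g$ by $\hat p_g$ raises the passenger log-likelihood by $m\,\mathrm{kl}(\hat p_g\|p_g)$. Hence
$$\hat I(U|T)\ge\Lambda(U|T)-\sum_{g\in U}m\,\mathrm{kl}(\hat p_g\|p_g).$$

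The bound $\Pr[m\,\mathrm{kl}(\hat p_g\|p_g)\ge u]\le2e^{-u}$ holds for independent Bernoulli variables whose means average to $p_g$ [16, Theorem 1]. So the event $E_0$, that $m\,\mathrm{kl}(\hat p_g\|p_g)\le(\varepsilon/8)\ln n$ for every driver, holds w.h.p.

Suppose $I(U|T)>(1+\varepsilon)|U|\ln n$. Apply Lemma 1 with $B=I(U|T)$ and $\delta=\varepsilon/8$, and put $c_1=c_0\varepsilon^2/64$. Outside an event of probability at most $2n^{-c_1|U|}$, we have $\Lambda(U|T)\ge(1+3\varepsilon/4)|U|\ln n$. On $E_0$ this gives
$$\hat I(U|T)\ge\big(\tau+\tfrac\varepsilon8\ln n\big)|U|.\tag{8}$$

We will also use the quantity
$$\xi=n(2\ln n)^{L+1}e^{-\theta\tau}=n^{-\varepsilon/2+o(1)}.$$

**Part (a): no passenger is selected.** Run the algorithm on the driver columns alone. It visits at most $k+1$ sets, all determined by $x_H$. Let $\mathcal T$ be the family obtained by adding fewer than $t$ drivers to a visited set. Then $|\mathcal T|\le(k+1)^t$.

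By Proposition 2, the probability that some $T\in\mathcal T$ and some nonempty passenger set $F$ have $T\cup F$ exclusive and $\hat I(F|T)\ge\tau|F|$ is at most
$$(k+1)^t\sum_{f\ge1}\xi^f=o(1).$$
Outside this event, at every visited set, deleting the passengers from a candidate $U$ strictly increases its gain. Here the empty set has gain zero. So the actual run equals the run on the drivers. This proves $\hat S\subseteq H$ and the bound on the running time.

**Part (a): the core is selected.** Start from $T_0=\emptyset$. While $T_{i-1}$ is not $(t,1+\varepsilon)$-closed, choose an inclusion-minimal violating set $U_i$ and put $T_i=T_{i-1}\cup U_i$. This deterministic chain ends in a closed set, which contains $C_t(1+\varepsilon)$. By minimality, every $U'\subsetneq U_i$ satisfies
$$I(U_i\setminus U'\,|\,T_{i-1}\cup U')>(1+\varepsilon)|U_i\setminus U'|\ln n.$$
There are at most $k2^t$ such pairs, so w.h.p. Eq (8) holds for all of them.

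Suppose some $U_i$ is not contained in $\hat S$. Take the first such $i$ and let $U'=U_i\cap\hat S$. Then $T_{i-1}\cup U'\subseteq\hat S\subseteq H$. By Eq (8) and monotonicity, $U_i\setminus U'$ has positive gain at $\hat S$. This contradicts the stopping rule.

**Part (b).** No proper subset of $H$ is $(k,1+\varepsilon)$-closed. Starting from any $T\subsetneq H$, we can therefore reach $H$ by adding violating sets. With $d=|H\setminus T|$, this gives $I(H\setminus T|T)>(1+\varepsilon)d\ln n$. Since $\sum_{d\ge1}2k^dn^{-c_1d}=o(1)$, Eq (8) shows that w.h.p.
$$\hat I(H)-\tau k\ge\hat I(T)-\tau|T|+\tfrac\varepsilon8d\ln n\qquad\text{for all }T\subseteq H.$$

By Proposition 2, the probability that some exclusive $T\cup F$, with $F$ a nonempty passenger set, has $\hat I(F|T)\ge\tau|F|+\frac\varepsilon8d\ln n$ is at most
$$\sum_{d\ge0}\big(kn^{-\theta\varepsilon/8}\big)^d\sum_{f\ge1}\xi^f=o(1).$$
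So w.h.p. every exclusive set other than $H$ has a strictly smaller value. ∎

### From finding to testing

Put $N_0=\lceil n^{1-\varepsilon/8}\rceil$.

**Lemma 2.** Suppose an algorithm lists a driver outside $T$ with probability at least $\delta$ on the matched instance. Then, with overhead polynomial in $n$ and $m$, one can distinguish $\mathcal D_{N_0}$ from $\mathcal D_{N_0}^T$ with advantage at least $\delta-o(1)$.

*Proof.* Pad each block to size $\lfloor n/k\rfloor$ with fresh passengers of its frequency, shuffle each block, and add the leftover genes. Run the algorithm. Accept if it lists an original column from a block outside $T$.

Under $\mathcal D_{N_0}$ the padded matrix is the matched instance, so we accept with probability at least $\delta$. Under $\mathcal D^T_{N_0}$ the columns of each block outside $T$ are i.i.d., so the positions of its original columns are independent of the padded matrix. We then accept with probability at most $n^{o(1)}N_0/\lfloor n/k\rfloor=o(1)$. ∎

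### Proof of Theorem 3

We restrict to a typical event before taking a second moment, as in [10].

**Lemma 3.** Let $T$ be $(t,1-\varepsilon)$-closed and $N\ge N_0$. Then Eq (6) holds for every statistic of degree $t$. If $t\ge|H\setminus T|$, then $\mathcal D_N$ and $\mathcal D_N^T$ have total variation distance $o(1)$.

*Proof.* Let $E$ be the event that $\Lambda(U|T)\le(1-\varepsilon/2)|U|\ln n$ for all nonempty $U\subseteq H\setminus T$ with $|U|\le t$. By Lemma 1 with $B=|U|\ln n$,
$$\kappa:=\Pr[E^c]\le\sum_{u\ge1}2k^un^{-c_0\varepsilon^2u/4}=o(1).$$

Let $R$ be the density, with respect to $\mathcal D^T_N$, of the law of the observations under $\mathcal D_N$ restricted to $E$. It is the average of functions $R_\sigma$ over all choices $\sigma$ of one column in each block outside $T$. Here $R_\sigma$ is $e^{\Lambda(H\setminus T|T)}\mathbf 1_E$, evaluated with the chosen columns as the drivers.

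Norms and conditional expectations below are taken under $\mathcal D^T_N$. Given $Z$, the remaining columns are independent. So every function $f$ has an orthogonal Efron–Stein decomposition $f=\sum_Wf^W$, indexed by sets $W$ of these columns [17]. It satisfies $\|f^W\|\le\|\mathbf E[f|Z,x_W]\|$, and $f^W=0$ if $f$ does not depend on some column of $W$.

Thus $R_\sigma^W=0$ unless $W\subseteq\sigma$. Let $W$ consist of one column from each block of a set $U$, where $1\le|U|=u\le t$. A fraction $N^{-u}$ of the choices $\sigma$ contain $W$, and for them
$$0\le\mathbf E[R_\sigma|Z,x_W]\le e^{\Lambda(U|T)}\,\mathbf 1\big\{e^{\Lambda(U|T)}\le n^{(1-\varepsilon/2)u}\big\}.$$
Since $e^{\Lambda(U|T)}$ has mean one, the right side has squared norm at most $n^{(1-\varepsilon/2)u}$. Hence $\|R^W\|^2\le N^{-2u}n^{(1-\varepsilon/2)u}$. There are $N^u$ sets $W$ for each $U$, so
$$\sum_{1\le|W|\le t}\|R^W\|^2\le\big(1+n^{1-\varepsilon/2}/N\big)^k-1=o(1).$$
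Also $R^\emptyset=\Pr_{\mathcal D_N}[E|Z]$, which gives $\|R^\emptyset-1\|^2\le\kappa$.

Let $f$ have degree $t$. Subtracting a constant, assume that it has mean zero under $\mathcal D_N^T$. Then
$$|\mathbf E_{\mathcal D_N}[f\mathbf 1_E]|=|\langle f,R-1\rangle|\le o(1)\|f\|.$$
By the Cauchy–Schwarz inequality, $\mathbf E_{\mathcal D_N}[f\mathbf 1_E]$ differs from $(1-\kappa)\mathbf E_{\mathcal D_N}f$ by at most $(\kappa\,\mathrm{Var}_{\mathcal D_N}f)^{1/2}$. This proves Eq (6).

If $t\ge|H\setminus T|$, then $R$ has no components with $|W|>t$. The argument then applies to every $f$, and taking indicator functions bounds the total variation distance. ∎

Theorem 3(a) is a case of Lemma 3. Theorem 3(b) follows from Lemma 3 with $t=k$ and $N=N_0$, together with Lemma 2. ∎

### The reduction

**Lemma 4.** Let $n^\beta\le m\le n^{1/\beta}$ and $1/n\le\rho\le1/2$. Let $T\subsetneq H$ be $(1,1-\varepsilon/2)$-closed, and suppose that
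$$mp_g^2\le\tfrac12\eta^4\ln(1/\rho)\qquad\text{for all }g\in H\setminus T.\tag{9}$$
Put $r=|H\setminus T|$, $\alpha=\min\{\beta/7,\ c_0\varepsilon^2/32\}$ and $M=\lceil n^\alpha\rceil$. There is a polynomial-time randomized map that sends $\mathcal G_1(r,M,\rho)$ to $\mathcal D_{N_0}$ and $\mathcal G_0(r,M,\rho)$ to $\mathcal D_{N_0}^T$, each up to total variation distance $o(1)$.

*Proof.* Let $V$ be the vertex set, and label its parts by the drivers outside $T$. Let $V^*$ be the planted clique, with $V^*=\emptyset$ under $\mathcal G_0$. The map does not use $V^*$.

First sample $x_T$ and the blocks of $T$. For a vertex $v$ in part $g$, put $a_{vj}=a^T_{gj}$ as in Eq (4). Let $a=\sqrt{\ln(1/\rho)/(2m)}$ and $\zeta=|V|a$. Eqs (1) and (9) give $a_{vj}\le a$. Moreover,
$$m\zeta^3\le n^{3\alpha-\beta/2+o(1)}=o(1).$$
We condition on $x_T$ and $V^*$ in the two steps below.

*Step 1: turning edges into exclusivity.* For a pair $e=\{u,v\}$, let $\pi_e$ be the law of a vector in $\{0,1\}^m$ with independent entries of means $a_{uj}a_{vj}$. The zero vector has probability
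$$\pi_e(0)\ge(1-a^2)^m\ge e^{-2ma^2}=\rho.$$
If $e$ is an edge, set $b_e=0$. Otherwise draw $b_e$ from $(\pi_e-\rho\delta_0)/(1-\rho)$, where $\delta_0$ is the point mass at zero. After averaging over the graph, the $b_e$ are independent. They vanish for $e\subseteq V^*$ and have law $\pi_e$ for all other pairs.

Build a matrix with one column per vertex, treating each sample $j$ as follows.

- If exactly one pair $e$ has $b_{ej}=1$, alter its two vertices.
- If no pair does, alter at most one vertex, choosing $v$ with probability $a_{vj}$.
- If several pairs do, alter nothing.

The resulting samples are independent. Compare them with an *ideal* law, in which the columns of $V^*$ are exclusive with probabilities $a_{vj}$ and every other entry is an independent Bernoulli variable of mean $a_{vj}$. Since $\sum_va_{vj}\le\zeta$, both laws give the following probabilities for the set of altered vertices in sample $j$.

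| Altered set | Probability |
|---|---|
| $\emptyset$ | $1-\sum_va_{vj}+O(\zeta^2)$ |
| $\{v\}$ | $a_{vj}(1+O(\zeta))$ |
| $\{u,v\}\not\subseteq V^*$ | $a_{uj}a_{vj}(1+O(\zeta))$ |
| $\{u,v\}\subseteq V^*$ | $0$ |
| all larger sets together | at most $\zeta^3$ |

The five rows contribute $O(\zeta^4)$, $O(\zeta^3)$, $O(\zeta^4)$, $0$ and $O(\zeta^3)$ to the squared Hellinger distance. That quantity is subadditive over independent samples. So the two matrices have total variation distance $O(\sqrt{m\zeta^3})=o(1)$, and we may work with the ideal law.

Under $\mathcal G_1$, the columns of $V^*$ now have exactly the conditional law of $x_{H\setminus T}$ given $x_T$. Call the columns of $V\setminus V^*$ *decoys*. They are independent. A decoy in part $g$ has the conditional law $\nu_g$ of $x_g$ given $x_T$, whose density with respect to $Q_g$ is $z=e^{\Lambda(g|T)}$.

*Step 2: hiding the decoys.* Form block $g$ by placing the $M$ columns of part $g$ at uniformly random distinct positions among $N_0$. Fill the other positions with independent draws from $Q_g$. This completes the output.

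For the analysis, change the decoys from $\nu_g$ to $Q_g$ one at a time. Condition on the positions and contents of all the other columns that come from $V$. The current decoy has a uniform position among $N'=N_0-M+1$ places, and the other places hold independent draws from $Q_g$. Before the change, these $N'$ columns $X_i$ have density $\frac1{N'}\sum_iz(X_i)$ with respect to their law after the change.

Split $z$ according to whether it exceeds $B=n^{1-\varepsilon/4}$. Under $Q_g$, the lower part has variance at most $B$ and the upper part has mean $\nu_g(z>B)$. So one change costs at most
$$\tfrac12\,\mathbf E\Big|\frac1{N'}\sum_iz(X_i)-1\Big|\le\tfrac12\sqrt{B/N'}+\nu_g(z>B)$$
in total variation.

The first term is at most $n^{-\varepsilon/16}$. The average of the second over $x_T$ is $\Pr[\Lambda(g|T)>(1-\varepsilon/4)\ln n]$. Since $I(g|T)\le(1-\varepsilon/2)\ln n$, Lemma 1 bounds this by $2n^{-c_0\varepsilon^2/16}$. The total cost of all changes is therefore at most
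$$kM\big(n^{-\varepsilon/16}+2n^{-c_0\varepsilon^2/16}\big)=o(1).$$
After the changes, the output has law exactly $\mathcal D_{N_0}$ under $\mathcal G_1$ and exactly $\mathcal D^T_{N_0}$ under $\mathcal G_0$.

Each distribution used by the map can be sampled one coordinate at a time. Rounding the probabilities to polynomially many bits adds $o(1)$ to the error. ∎

### Proof of Theorem 2

A few drivers outside the core may be too frequent for Eq (9). The next lemma absorbs them.

**Lemma 5.** Let $1/n\le\rho\le1/2$ and $t\ge A\ln n/\ln(1/\rho)$. If $T_0$ is $(t,1-\varepsilon)$-closed, there is a $(1,1-\varepsilon/2)$-closed set $T\supseteq T_0$ that satisfies Eq (9) and has $|T\setminus T_0|\le t$.

*Proof.* Put $b=\frac12\eta^4\ln(1/\rho)$ and $f=1+2\ln n/b$. Then
$$f\le\frac{5\ln n}{\eta^4\ln(1/\rho)}\le\frac{\varepsilon t}4.$$
Let $F=\{g\in H\setminus T_0: mp_g^2>b\}$. Suppose $|F|>f$, and choose $U\subseteq F$ of size $u=\lfloor f\rfloor+1\le t$. Proposition 1 gives
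$$I(U|T_0)\ge I(U)\ge m\sum_{\{g,g'\}\subseteq U}p_gp_{g'}>b\binom u2>u\ln n.$$
This contradicts closedness, so $|F|\le f$.

Starting from $T_0\cup F$, repeatedly add any driver whose information given the current set exceeds $(1-\varepsilon/2)\ln n$. Suppose $i$ drivers have been added and $|F|+i\le t$. Since $I(F|T_0)\ge0$ and $T_0$ is closed,
$$(1-\varepsilon/2)\,i\le(1-\varepsilon)(|F|+i).$$
Hence $i\le2|F|/\varepsilon\le t/2$, and so $|F|+i\le3t/4\le t-1$. By induction the number of genes added to $T_0$ never exceeds $t$. The set at which the process stops has the required properties. ∎

We can now prove Theorem 2. Let $T_0=C_t(1-\varepsilon)$. By Lemma 2, it suffices to show that every polynomial-time test has advantage $o(1)$ between $\mathcal D_{N_0}$ and $\mathcal D_{N_0}^{T_0}$. We may assume $T_0\ne H$.

In case (a), Eq (9) holds for $T=T_0$ and $\rho=1/2$, because $1/3<(\ln2)/2$. Since $r\le k=M^{o(1)}$, Lemma 4 and Conjecture 1 give the claim.

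In cases (b) and (c), put $\rho=\min\{1/2,\ n^{-A/t}\}$. This equals $1/2$ in case (b) and is $M^{-o(1)}$ in case (c). Take $T$ from Lemma 5. By Lemma 4 and the relevant conjecture, every polynomial-time test has advantage $o(1)$ between $\mathcal D_{N_0}$ and $\mathcal D^T_{N_0}$. If $T=H$, these two laws are equal.

Finally, apply Lemma 3 to the model whose driver set is $T$. In that model $T_0$ is still $(t,1-\varepsilon)$-closed, and $|T\setminus T_0|\le t$. The blocks outside $T$ consist of independent passengers under both laws. Hence $\mathcal D^T_{N_0}$ and $\mathcal D^{T_0}_{N_0}$ have total variation distance $o(1)$. Combining the two comparisons proves the theorem. ∎
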